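\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{When is Eliminating Illusion Easy?\\ A Dichotomy for Polyhedral Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voter in a social network is under illusion when the votes of its neighbours point to the wrong outcome. Dippel et al.\ showed that, for two parties and majority rule, the fewest edge alterations that remove every illusion can be found in polynomial time. We determine how far this extends. Fix any number of opinions and a set $P$ of acceptable neighbourhood distributions, where $P$ is a rational polytope or a finite union of full-dimensional rational polytopes. We prove that eliminating illusion by adding edges, by removing edges, or by both, is solvable in polynomial time if $P$ is a half-integral polytope, and is NP-complete otherwise. We then consider neutral voting rules on a fixed set of candidates whose winning regions are such unions and have disjoint interiors. Among these rules, simple majority between two candidates is easy and every other rule is NP-complete.
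\end{abstract}

\section{Introduction}

People estimate public opinion from the opinions of their friends, and the estimate can be badly wrong. A view held by a minority may prevail in most neighbourhoods of a social network. Lerman et al.~\cite{LYW} named this effect {\em majority illusion}. One remedy is to alter the network. For an election between two parties, Dippel et al.~\cite{DDNRV} proved that a smallest set of edge alterations freeing every voter from majority illusion can be computed in polynomial time.

Most elections offer more than two choices, and then there are many ways to be misled. Suppose that blue leads a three-party race, and that a voter has three blue, four red and three green friends. This voter identifies the wrong plurality winner. On the other hand, the voter correctly believes that neither red nor green commands a majority. If ballots are rankings, then Borda, maximin and the single transferable vote each give a further notion of illusion. None of these notions is captured by merging the losing parties into one.

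So which kinds of illusion can be eliminated optimally in polynomial time? Is majority rule one tractable rule among many, or is it exceptional?

\subsection{The Illusion Elimination Problem}

A social network is a simple graph $G=(V,E)$ with a colouring $f:V\rightarrow[m]$. A colour may represent a party, a ranking of the candidates, or any other kind of ballot. Let $\Delta=\{x\in\R^m_{\ge0}:\sum_jx_j=1\}$ be the simplex of colour distributions.

A {\em region} is a non-empty finite union $P$ of rational polytopes in $\Delta$. It is {\em solid} if these polytopes can be chosen to have the full dimension $m-1$. A node is under {\em $P$-illusion} if the colour distribution of its neighbours lies outside $P$. As in~\cite{DDNRV}, an isolated node is not under illusion. Regions are closed, so neither is a node that sees a tie on the boundary of $P$.

Each fixed region gives three decision problems.

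\medskip
\noindent\begin{tabular}{@{\hspace{\parindent}}lp{0.78\textwidth}}
\multicolumn{2}{@{\hspace{\parindent}}l}{\sc $P$-Illusion Elimination ($P$-I)}\\
\textbf{Input:}& A graph $G=(V,E)$, a colouring $f:V\rightarrow[m]$, and an integer $k\ge0$.\\
\textbf{Question:}& Can we add and remove at most $k$ edges in total so that no node is left under $P$-illusion?
\end{tabular}
\medskip

\noindent In $P$-IA only additions are permitted, and in $P$-IR only removals. For $m=2$, the region $\{x_1\ge\frac12\}$ gives majority illusion, and $\{x_1\ge p\}$ gives the $p$-illusion problems of~\cite{DDNRV}. For a voting rule, $P$ is the set of distributions at which the true winner is among the winners.

\subsection{Our Contributions.}

Our first contribution is a dichotomy (Theorem~\ref{thm:main}). Call a polytope {\em half-integral} if every coordinate of every vertex is $0$, $\frac12$ or $1$. Let $P$ be a fixed region that is convex or solid.
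\begin{quote}
{\em If $P$ is a half-integral polytope, then $P$-IA, $P$-IR and $P$-I are solvable in polynomial time. Otherwise, all three are NP-complete.}
\end{quote}
Hardness holds even when the colour distribution of the whole network lies in the relative interior of $P$.

The two beliefs in our three-party example fall on opposite sides. Ensuring that nobody sees a false majority is easy, for any fixed number of parties. Ensuring that everybody sees the right plurality winner is hard, because $(\frac13,\frac13,\frac13)$ is a vertex of the winning region. With two colours, the dichotomy contains the complexity results of~\cite{DDNRV} and the thresholds $p=\frac13,\frac23$ left open there.

Our second contribution is a computational characterization of majority rule (Theorem~\ref{thm:may}). Consider a neutral voting rule, with fixed sets of candidates and ballots, whose winning regions are solid and have disjoint interiors. Examples are all non-constant scoring rules, approval voting, maximin, Kemeny, and the single transferable vote with all tie-breaks considered.
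\begin{quote}
{\em If the rule is simple majority between two candidates, then the three problems are solvable in polynomial time. For every other such rule they are NP-complete, even when the true winner is unique.}
\end{quote}
Neutrality is needed. We show that the median rule, for any fixed number of candidates on a line, is also easy.

Section~\ref{sec:pre} collects two facts about half-integral polytopes. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} gives two reductions, one for convex regions and one for non-convex solid regions. Section~\ref{sec:vote} applies the dichotomy to voting rules.

\subsection{Related Work.}

The closest work is that of Dippel et al.~\cite{DDNRV}. They solve the two-colour majority problems using $b$-matchings, and prove that $p$-illusion elimination is NP-hard for rational $p\notin\{0,\frac13,\frac12,\frac23,1\}$. Their reduction places nodes exactly at the threshold to force all-or-nothing choices. We borrow this idea in Section~\ref{sec:convex}.

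Grandi et al.~\cite{GKLRT} introduced elimination by edge alterations, proved that partial elimination is NP-complete, and proposed plurality illusion as a subject for study. Other work on two colours eliminates illusion by recolouring nodes~\cite{FLLSSW,JR} or by deleting them~\cite{FM}. The question of which networks admit an illusion is studied in~\cite{GKLRT,VCG,SS}. We know of no earlier classification of the edge problems for more than two colours.

Our problems are degree-constrained subgraph problems. They are related to general factors~\cite{Cor} and to Boolean constraint problems in which each variable occurs twice~\cite{Fed,KKR}. There, tractability is tied to exchange properties that change two coordinates at a time~\cite{BC}, and half-integrality is a condition of the same kind. Hardness proofs in that setting choose which pairs are variables and place different constraints at different nodes. We can do neither, as every alteration of the permitted kind costs one and all nodes obey the same constraint.

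Our algorithm is a reduction, in the style of Tutte~\cite{Tut}, to the weighted restricted $2$-matching problem. That problem was solved by Pap~\cite{Pap}, building on work of Cornu\'ejols et al.~\cite{CHP}.

Voting rules defined by finitely many linear inequalities were studied by Xia and Conitzer~\cite{XC} and by Mossel et al.~\cite{MPR}. Hemaspaandra et al.~\cite{HHS} prove a dichotomy over scoring rules for a different problem, control by adding voters. The classical axiomatic characterization of simple majority is due to May~\cite{May}.

\section{Preliminaries}\label{sec:pre}

Let $\N=\{0,1,2,\dots\}$, let $e_1,\dots,e_m$ be the unit vectors, and write $x(A)=\sum_{j\in A}x_j$. The {\em composition} of a set $X$ of nodes is $\sum_{v\in X}e_{f(v)}$. Let $d(v)$ be the composition of the neighbourhood of $v$, and let $C=\{\lambda x:\lambda\ge0,\ x\in P\}$ be the cone over $P$. Thus $v$ is under illusion exactly when $d(v)\notin C$. Since $P$ is fixed, all three problems are in NP.

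An {\em edit} is the addition of an edge, which has {\em sign} $+1$, or the removal of an edge, which has sign $-1$. An edit of sign $\tau$ on the pair $uv$ changes $d(u)$ by $\tau e_{f(v)}$. A {\em solution} is a set of permitted edits that leaves no node under illusion. Constants may depend on $P$.

A polytope $P$ is half-integral exactly when $C$ is generated by vectors $e_j+e_l$, where $j=l$ is allowed. Every face of $C$ is then generated by such vectors too.

\begin{observation}\label{obs:perp}
If a subspace of $\R^m$ is spanned by vectors of the form $e_j+e_l$, then its orthogonal complement has a basis of $\{0,\pm1\}$-vectors with disjoint supports.
\end{observation}
\begin{proof}
View the spanning vectors as the edges of a graph on $[m]$. The complement is given by $x_j=-x_l$ for every edge $jl$. So $x$ vanishes on each non-bipartite component, and each bipartite component contributes one basis vector.
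\end{proof}

Let $H$ be the graph on $[m]$ in which distinct colours $j$ and $l$ are adjacent when $e_j+e_l\in C$. The next lemma is the usual half-integrality of fractional matchings.

\begin{lem}\label{lem:decomp}
Let $P$ be a half-integral polytope. Then every $x\in C\cap\N^m$ is a sum of vectors $e_j\in C$, vectors $e_j+e_l\in C$, and indicator vectors of the vertex sets of odd cycles of $H$.
\end{lem}
\begin{proof}
By Carath\'eodory's theorem, $x=\sum\lambda_{jl}(e_j+e_l)$ with positive coefficients and linearly independent generators. Each component of the graph formed by these generators has at most one cycle, and this cycle is odd. Here a loop is a cycle of length one. By repeatedly deleting leaves, we see that $\lambda$ is integral off the cycles.

On a cycle, consecutive coefficients therefore have an integer sum. The length is odd, so the coefficients are all in $\Z$ or all in $\Z+\frac12$. In the latter case, subtract $\frac12$ from each of them. This subtracts the indicator vector of the cycle from $x$, which for a loop is a vector $e_j\in C$. All remaining coefficients are non-negative integers.
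\end{proof}

\section{Half-Integral Illusion Elimination}\label{sec:alg}

\subsection{A First Attempt}

Suppose $P$ is a half-integral polytope. It is natural to certify that a node is free of illusion by splitting its neighbours into acceptable pairs and singletons. That would give an ordinary matching problem. But take three colours and $P=\{x\in\Delta:x_1,x_2,x_3\le\frac12\}$. A node with one neighbour of each colour is not under illusion, yet its neighbours cannot be split in this way. By Lemma~\ref{lem:decomp}, the only missing pieces are odd cycles, and these have length at most $m$.

\subsection{A Polynomial Time Algorithm}

A {\em perfect $2$-matching} gives each edge of a graph a value in $\{0,1,2\}$ so that the values at every vertex sum to $2$. Its support is a disjoint union of single edges and cycles.

\begin{thm}[Pap~\cite{Pap}]\label{thm:pap}
Fix an integer $L$. Given a graph with rational edge weights, one can find in polynomial time a perfect $2$-matching of minimum weight among those whose support has no odd cycle longer than $L$, or determine that none exists.
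\end{thm}

An even cycle in the support can be replaced by the lighter of its two perfect matchings, with value $2$. So we may assume that the output is a {\em packing}: a partition of the vertices into single edges and odd cycles of length at most $L$.

\begin{thm}\label{thm:easy}
If $P$ is a fixed half-integral polytope, then $P$-IA, $P$-IR and $P$-I are solvable in polynomial time.
\end{thm}
\begin{proof}
Consider $P$-I, and let $L=\max(m,3)$. We build an auxiliary graph. For each ordered pair of distinct nodes $(v,u)$ it has a {\em port}, with owner $v$ and colour $f(u)$.
\begin{itemize}
\item Two ports with the same owner, and with colours $j$ and $l$, are adjacent if $e_j+e_l\in C$.
\item If $e_j\in C$, each port of colour $j$ is adjacent to one vertex of a private triangle.
\item The ports $(v,u)$ and $(u,v)$ are joined by a path of $2L+1$ edges, called the {\em link} of $uv$.
\end{itemize}
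One end edge of the link has weight $\frac12$ if $uv\in E$, and weight $-\frac12$ otherwise. All other weights are zero.

A cycle that uses an edge of a link contains the entire link, so it is too long to appear in a packing. Hence a packing uses alternate edges of each link, and these cover both of its ports or neither. Let $E'$ be the set of pairs for which they cover neither. The weight of the packing is $|E\,\triangle\,E'|$ minus the number of non-edges of $G$.

We claim that $E'$ arises from a packing if and only if no node is under illusion in $(V,E')$. The ports of $v$ not covered by links have composition $d(v)$, computed in $(V,E')$. In a packing they are split into adjacent pairs, ports matched to their triangles, and odd cycles. Each part has its composition in $C$; for a cycle, the composition is half the sum of the compositions of its edges. As $C$ is convex, $d(v)\in C$.

Conversely, if $d(v)\in C$ then Lemma~\ref{lem:decomp} splits these ports into such parts. If a port is matched to its triangle, we match the other two vertices of the triangle together. Every other triangle is used as a cycle. This proves the claim, so Theorem~\ref{thm:pap} finds an optimal $E'$.

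For $P$-IA, delete the edges and inner vertices of the link of each $uv\in E$, which forces $uv\in E'$. For $P$-IR, omit the ports, triangles and link of each $uv\notin E$, and exclude $uv$ from $E'$. In both cases the weight still equals the number of edits up to a term that depends only on $G$.
\end{proof}

\begin{cor}\label{cor:blocs}
Fix disjoint sets $A_1,\dots,A_r\subseteq[m]$ such that $P=\{x\in\Delta:x(A_1),\dots,x(A_r)\le\frac12\}$ is non-empty. Then $P$-IA, $P$-IR and $P$-I are solvable in polynomial time.
\end{cor}
\begin{proof}
The sets $A_1,\dots,A_r,[m]$ form a laminar family, so the constraint matrix is totally unimodular. The right-hand sides are half-integral, and hence so is $P$.
\end{proof}

Taking the sets to be single parties eliminates all false majorities. Taking them to be the candidates to the left and to the right of the median candidate eliminates illusion under the median rule.

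\section{Hardness}\label{sec:hard}

\subsection{Convex Regions}\label{sec:convex}

Let $P$ be a rational polytope with a vertex that is not half-integral. Let $a\in\N^m$ be the multiple of this vertex whose entries have greatest common divisor one. Then $s=\|a\|_1\ge3$, and the support $I$ of $a$ has at least two colours. Let $C_I$ be the set of vectors of $C$ supported in $I$.

\begin{lem}\label{lem:w}
There is a vector $w\in\Z^m$, supported in $I$, such that $w\cdot a=0$, that $w\cdot x>0$ for all $x\in C_I\setminus\R a$, and that the numbers $|w_j|$, $j\in I$, are distinct.
\end{lem}
\begin{proof}
The vector $a$ spans an extreme ray of the polyhedral cone $C_I$. So the vectors with the first two properties form a non-empty open subset of the space $a^\perp\cap\R^I$. For distinct $j,l\in I$, the equation $w_j=\pm w_l$ holds on this whole space only if $a$ is parallel to $e_j\mp e_l$, which it is not. Choose a rational point of the open set that satisfies none of these equations, and scale it.
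\end{proof}

\begin{thm}\label{thm:convex}
If $P$ is a rational polytope that is not half-integral, then $P$-IA, $P$-IR and $P$-I are NP-hard, even if the colour distribution of $V$ is in the relative interior of $P$.
\end{thm}
\begin{proof}
Take $w$ from Lemma~\ref{lem:w}. It has entries of both signs. Let $\sigma=+1$ for $P$-IA and $\sigma=-1$ for $P$-IR. For $P$-I, let $\sigma$ be the sign of the entry of $w$ with largest absolute value. Let the colour $i$ maximize $\sigma w_i$, and put $W=\sigma w_i>0$. Then for every permitted sign $\tau$ and every colour $j$,
\begin{equation}\label{eq:best}
\tau w_j\le W,\quad\text{with equality only if }(\tau,j)=(\sigma,i).
\end{equation}
Fix an integer vector $b$ in the relative interior of $C$. The polyhedron $D=\{x\in C:x_j\le b_j\ \forall j\notin I\}$ has recession cone $C_I$, so $w\cdot x$ is bounded below on it. Let $x^*$ minimize $w\cdot x$ over $D\cap\N^m$.

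We reduce from {\sc $s$-Dimensional Matching}, which is NP-complete for $s=3$~\cite{Karp} and hence, by repeating a coordinate, for all $s\ge3$. We are given disjoint sets $Z_1,\dots,Z_s$ of $n$ {\em elements} each, and tuples $T\subseteq Z_1\times\dots\times Z_s$. We must decide whether some $n$ tuples partition $Z=Z_1\cup\dots\cup Z_s$. Give each $Z_p$ a single colour, so that every tuple has composition $a$. Then $Z$ has composition $na$.

We build a network containing the elements, a {\em tuple node} $v_t$ of colour $i$ for each $t\in T$, and further nodes. Call a pair $zu$ {\em open} if $z\in Z$, $u\notin Z$, $f(u)=i$, and an edit of sign $\sigma$ can be applied to $zu$. The network will have four properties.
\begin{itemize}
\item[(a)] Every element $z$ has $d(z)\in x^*-\sigma e_i+\N a$. Every other node $u$ has $d(u)\in\N a$.
\item[(b)] The composition of $V$ is in $b+\N a$, and so is in the relative interior of $C$.
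\item[(c)] Two elements $z,u$ are adjacent if and only if $w_{f(z)}+w_{f(u)}>0$.
\item[(d)] The pair $zv_t$ is open if and only if $z\in t$. A node that is neither an element nor a tuple node is in at most one open pair.
\end{itemize}

{\tt Step 1.} Take the elements, the tuple nodes, and a set of {\em hubs} of composition $x^*+a-\sigma e_i$. Join every hub to every element. Add $O(n+|T|)$ isolated nodes, of total composition at least $a$, so that the resulting node set $X$ has its composition in $b+\N a$. This is possible because $x^*_j\le b_j$ for $j\notin I$. Now (a) and (b) hold.

{\tt Step 2.} Suppose $z\in Z$ and $u\in X$ are distinct and non-adjacent, with $f(u)\in I$. We can {\em insert} the edge $zu$ as follows. Add an independent set $R$ of composition $2a$ and join it to all of $Z$. If $u\notin Z$, also join $R$ to a subset of $X\setminus Z$ that has composition $a$ and contains $u$. Pick distinct $z',u'\in R$ with the colours of $z$ and $u$, respectively. Replace the edges $zu'$ and $z'u$ by $zu$ and $z'u'$.

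The replacement changes no vector $d(\cdot)$, so an insertion preserves (a) and (b). The only edge it creates inside $X$ is $zu$. Each node of $R$ is adjacent to all elements but at most one.

Insert the edges required by (c). If $\sigma=+1$, also insert every missing edge between $Z$ and the nodes of colour $i$ in $X\setminus Z$, except for the pairs $zv_t$ with $z\in t$. Then (d) holds and the construction is complete. If $\sigma=-1$, instead insert the edges $zv_t$ with $z\in t$, and continue.

{\tt Step 3} (only for $\sigma=-1$). Consider each edge $zu$ present after Step 2 in which $z\in Z$, $f(u)=i$, and $u$ is neither an element nor a tuple node. Add a new complete bipartite graph whose two sides have composition $a$. Pick an edge $z'u'$ in it with $f(z')=f(z)$ and $f(u')=i$. Replace $zu$ and $z'u'$ by $zu'$ and $z'u$. This preserves (a), (b) and (c), and at the end (d) holds.

The network has polynomial size. Set $k=|Z|$.

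Suppose some $n$ tuples partition $Z$. Edit the pairs $zv_t$ with $z\in t$ for these tuples. This uses $k$ edits. Each element ends in $x^*+\N a\subseteq C$, and every other node ends in $\N a\subseteq C$.

Conversely, take a solution with at most $k$ edits. The network has only $b_j$ nodes of each colour $j\notin I$, so every element $z$ ends with $d(z)\in D$. By (a) and the choice of $x^*$, the value $w\cdot d(z)$ must rise by at least $W$. Thus $\sum_{z\in Z}w\cdot d(z)$ rises by at least $kW$.

By (c), an edit between two elements does not increase this sum. By~(\ref{eq:best}), any other edit increases it by at most $W$, with equality only on an open pair. So there are exactly $k$ edits, all on open pairs, and each element is in exactly one of them.

For $u\notin Z$, let $y_u$ be the composition of the set of elements edited with $u$. The final vector $d(u)+\sigma y_u$ lies in $C_I$, so $\sigma w\cdot y_u\ge0$. But $\sum_uy_u=na$ and $w\cdot a=0$. Hence $w\cdot y_u=0$ for every $u$. By Lemma~\ref{lem:w}, $y_u$ is a multiple of $a$. It is an integer multiple, as the entries of $a$ are coprime. By (d), either $y_u=0$ or $u$ is a tuple node edited with all $s$ of its elements. These tuples partition $Z$.
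\end{proof}

\subsection{Non-Convex Regions}

Now let $P$ be solid and not convex. There may be no vertex to which the previous reduction applies. We use instead a node that is equally far from two different parts of $C$ and must choose between them.

For $x\in\R^m_{\ge0}$, let $\varphi(x)$ be the minimum of $\|y-x\|_1$ over $y\in C$, where we require $y\ge x$ for $P$-IA and $y\le x$ for $P$-IR. Call a minimizer a {\em target} of $x$.

The set $C$ is a finite union of full-dimensional rational polyhedral cones. Each contains $0$ and a strictly positive vector, so over each of them the minimization is a feasible linear program. By duality, its value is a maximum of finitely many rational linear forms in $x$. Hence $\varphi$ is continuous, positively homogeneous and piecewise linear, and it vanishes exactly on $C$.

Fix finitely many rational hyperplanes through the origin that cut the orthant into {\em chambers} on which $\varphi$ is linear.

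\begin{observation}\label{obs:phi}
{\em (i)} If $g$ is the gradient of $\varphi$ on a chamber, then $1+\tau g_j\ge0$ for every permitted sign $\tau$ and every colour $j$.
{\em (ii)} There is a constant $c_0$ such that every target $y$ of a point $x$ is within $\ell_1$-distance $c_0$ of an integer point of $C$ that obeys the same restriction relative to $x$.
\end{observation}
\begin{proof}
Part (i) follows from $\varphi(x)\le\varepsilon+\varphi(x+\varepsilon\tau e_j)$. For (ii), write $y$ as a non-negative combination of fixed integer generators of one of the cones. Round the coefficients up for $P$-IA, and down otherwise.
\end{proof}

A {\em wall point} is a strictly positive point on exactly one of the hyperplanes. Near a wall point, $\varphi(x)$ equals $\max(g\cdot x,h\cdot x)$ or $\min(g\cdot x,h\cdot x)$, where $g$ and $h$ are the gradients on the two sides. We call the point a {\em crease} if $\varphi$ is the minimum and $g\ne h$.

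A crease exists. Otherwise $\varphi$ would be convex along every segment that meets the hyperplanes only in finitely many wall points. Such segments are dense, so $\varphi$ would be convex, and so would its zero set $C$.

As $P$ is solid, $C$ is a union of closed chambers, but not of all of them. So there is also a wall point $\rho$ near which $C$ coincides with a half-space $\{x:\nu\cdot x\ge0\}$. Since $\nu\cdot\rho=0$, the vector $\nu$ has entries of both signs. Moving along the walls and scaling, we may take $\rho$ and any crease to be integral. Scaling $\rho$ further, fix an integer vector $b$ in the interior of $C$ with $3b<\rho<4b$ in every coordinate.

\begin{lem}\label{lem:cases}
There are a crease $\kappa$ with gradients $g$ and $h$, colours $i$ and $j$, and a permitted sign $\sigma$ with $\sigma g_j<\sigma h_j$, such that one of the following holds.
\begin{enumerate}
\item The problem is $P$-IR or $P$-I, $\sigma g_j<0$, and $\sigma\nu_i>0$. Moreover, if $\sigma=+1$ then $h_j\le0$.
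\item The problem is $P$-IA and $\nu_i>0$.
\item The problem is $P$-IR, $g_j\le0$, and $e_i\notin C$.
\end{enumerate}
\end{lem}
\begin{proof}
For $P$-IA, any crease gives Case 2. So assume that removals are permitted. If some crease has $g_j>\max(h_j,0)$ for some $j$ and some naming of its gradients, we get Case 1 with $\sigma=-1$.

Suppose there is no such crease. Take any crease and any $j$ with $g_j\ne h_j$. Then $g_j,h_j\le0$. For $P$-I, name the gradients so that $g_j<h_j$, which gives Case 1 with $\sigma=+1$. For $P$-IR, name them so that $g_j>h_j$. To obtain Case 3, it remains to find $e_i\notin C$.

Choose a generic positive point $x$ with $\varphi(x)>0$, so that $x$ is inside a chamber and the rays from $x$ in the coordinate directions meet the hyperplanes only in wall points. By homogeneity, the gradient at $x$ has a positive coordinate $i$. The slope of $\theta\mapsto\varphi(x+\theta e_i)$ can never drop from a positive value, since that would require a crease of the excluded kind. So this function is unbounded. But $e_i\in C$ would give $\varphi(x+\theta e_i)\le\|x\|_1$ for all $\theta\ge0$.
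\end{proof}

\begin{thm}\label{thm:nonconvex}
If the region $P$ is solid and not convex, then $P$-IA, $P$-IR and $P$-I are NP-hard, even if the colour distribution of $V$ is in the relative interior of $P$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:cases}. Put $\alpha=1+\sigma g_j$ and $\beta=1+\sigma h_j$. Let $\gamma=\min(\beta,1)$ in Case 1, and $\gamma=\beta$ otherwise. Then $0\le\alpha<\gamma$.

Next we choose a constant $t\ge2$. In Case 1, let $t=2$. In Case 2, take $t$ with $\nu_j+(t-1)\nu_i>0$. In Case 3, let $y^*\in C\cap\N^m$ maximize $y^*_i$ subject to $y^*_l\le b_l$ for all $l\ne i$, and let $t=y^*_i+1$. This maximum is finite because $C$ is closed and $e_i\notin C$, and it is at least $b_i\ge1$.

We reduce from {\sc Hitting Set} with sets of size exactly $t$. This is NP-complete, as we can pad each edge of a {\sc Vertex Cover} instance~\cite{Karp} with private vertices. We are given a family $\mathcal F$ of $t$-subsets of $n$ vertices and an integer $k'$. Let $\eta$ be the minimum size of a set of vertices meeting every member of $\mathcal F$. We must decide whether $\eta\le k'$.

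Choose a positive integer $\Lambda=O(n^2)$ such that $\Lambda(g-h)$ is integral and
\[
\lambda:=\Lambda\|g-h\|_2^2>2(n^2+c_0n).
\]
Let $M=\lceil\lambda/(\gamma-\alpha)\rceil$ and $N=n+M|\mathcal F|$. Let $K=c_1(N+\Lambda)$ and $K'=c_2K$, where first $c_1$ and then $c_2$ is a sufficiently large integer constant. By homogeneity, the local descriptions of $\varphi$ at $K\kappa$, and of $C$ at $K\rho$ and $K'\rho$, hold within a radius proportional to $K$. Thus they apply to all perturbations of size $O(N+\Lambda)$ below. Put
\[
x^\circ=K\kappa+\Lambda(g-h),\qquad\text{so that}\qquad g\cdot x^\circ=h\cdot x^\circ+\lambda.
\]

The network has $n$ vertex nodes of colour $i$, and $M$ clause nodes of colour $j$ for each set in $\mathcal F$. A clause node is {\em incident} to the $t$ vertex nodes of its set. All other nodes form the {\em pool}. We choose the pool so that $V$ has composition $K'\rho+e_j+(t-1)e_i$ in Case 2, and $K'\rho+e_l$ for some $l$ with $\nu_l>0$ otherwise. This vector is in the interior of $C$. The edges are as follows.

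\begin{itemize}
\item {\tt Pool nodes}: The composition of the pool lies between $3K'b$ and $4K'b$. Choose disjoint subsets $Q_1,Q_2,Q_3$ of composition $K'b$. Let $Q_0$ consist of the rest of the pool together with enough of $Q_1$ to have composition $K'b$. Join $Q_0$ completely to $Q_2$, and $Q_1$ completely to $Q_3$. Within the pool, each node now sees $K'b$ or $2K'b$. So it is free of illusion however it is joined to the $N$ nodes outside the pool.
\item {\tt Vertex nodes}: These form an independent set. A vertex node is adjacent to its incident clause nodes if $\sigma=-1$, and to its non-incident clause nodes if $\sigma=+1$. So edits of sign $\sigma$ between vertex and clause nodes are possible exactly on incident pairs; call these {\em incidence edits}. Each vertex node $u$ is joined to pool nodes so that $d(u)=x^\circ$.
\item {\tt Clause nodes, Case 1}: They form a clique if the problem is $P$-I and $\nu_j>0$, and an independent set otherwise. Each clause node $z$ is joined to pool nodes so that $d(z)=K\rho-\sigma e_i$.
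\item {\tt Clause nodes, Case 2}: They form a clique and are joined to the whole pool. So $d(z)=K'\rho-e_i$.
\item {\tt Clause nodes, Case 3}: They form an independent set and are joined to pool nodes so that $d(z)=y^*+e_i$. The only neighbours of $z$ of colour $i$ are its $t$ incident vertex nodes.
\end{itemize}

One incidence edit frees a clause node from illusion. In Case 1, further incidence edits keep it free. We also have a converse.
\begin{quote}
$(*)$ In any solution, each clause node receives an incidence edit, except that in Case 1 it may instead receive an edit with a pool node.
\end{quote}
In Case 1, the node starts with $\nu\cdot d(z)<0$. There are at most $N$ edits of other kinds available to it, and none of them increases $\nu\cdot d(z)$. In Case 2, the node is under illusion and no other edit is available. In Case 3, $(*)$ follows from the maximality of $y_i^*$.

Let $k_0=n\,h\cdot x^\circ+M|\mathcal F|\alpha$, and let {\sc opt} be the minimum size of a solution. We will prove that
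\begin{equation}\label{eq:opt}
k_0+\lambda\eta-n^2\ \le\ \text{\sc opt}\ \le\ k_0+\lambda\eta+c_0n.
\end{equation}
By the choice of $\lambda$, it follows that $\eta\le k'$ if and only if $\text{\sc opt}\le\lfloor k_0+\lambda(k'+\frac12)\rfloor$. The network has polynomial size, so this proves the theorem.

{\em The lower bound.} Take any solution. For a vertex node $u$, let $\delta_u$ be the sum of the signs of its edits with clause nodes, and put $x_u=x^\circ+\delta_ue_j$. The other edits at $u$ move $x_u$ into $C$. So there are at least $\varphi(x_u)=\min(g\cdot x_u,h\cdot x_u)$ of them. Let $U$ be the set of vertex nodes at which $g$ attains this minimum.

Give an edit of sign $\tau$ between $u$ and a clause node the {\em charge} $1+\tau g_j$ if $u\in U$, and $1+\tau h_j$ otherwise. Charges are non-negative by Observation~\ref{obs:phi}(i). The number of edits at $u$ is at least $h\cdot x^\circ$ plus the charges at $u$, plus a further $\lambda$ if $u\in U$. Also give charge $1$ to each edit between a clause node and a pool node. Summing over $u$ counts at most $n^2$ edits twice. So the size of the solution is at least
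\[
n\,h\cdot x^\circ+\lambda|U|+(\text{total charge})-n^2.
\]
By $(*)$, each clause node carries a charge of at least $\alpha$, and of at least $\gamma$ if its set misses $U$. Suppose $r$ sets miss $U$. Then the total charge is at least $M|\mathcal F|\alpha+\lambda r$. As $|U|+r\ge\eta$, the lower bound follows.

{\em The upper bound.} Let $U$ be a hitting set of size $\eta$. Give each clause node one incidence edit with a node of $U$. If the vertex node $u$ receives $n_u$ of these edits, its vector becomes $x_u=x^\circ+\sigma n_ue_j$. We have
\[
n_u+\varphi(x_u)\ \le\ \begin{cases}h\cdot x^\circ+\lambda+\alpha n_u&\text{if }u\in U,\\ h\cdot x^\circ&\text{if }u\notin U.\end{cases}
\]
Take a target $y$ of $x_u$ and round it by Observation~\ref{obs:phi}(ii). Moving $d(u)$ to the rounded point takes at most $\varphi(x_u)+c_0$ further edits. Summing over $u$ gives the bound in~(\ref{eq:opt}), provided that these edits can be made without harming any other node.

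All additions can be made with pool nodes, since the rounded point has size $O(K)$ and $c_2$ is large. So can all removals of colours other than $j$, since these neighbours of $u$ lie in the pool. Only removals of colour $j$ remain, and these do not occur in Case 2.

In Case 1 with $\sigma=-1$, we may remove edges to the pool or to clause nodes. The latter are incidence edits and do no harm. In the remaining cases $g_j,h_j\le0$. Then $y_j\ge(x_u)_j$, because otherwise a small decrease in the $j$th coordinate of $x_u$ would decrease $\varphi$. So at most $c_0$ neighbours of colour $j$ must be removed, and $u$ has that many in the pool.
\end{proof}

\subsection{The Dichotomy}

A convex region is a rational polytope. So Theorems~\ref{thm:easy}, \ref{thm:convex} and~\ref{thm:nonconvex} together give our main result.

\begin{thm}\label{thm:main}
Let $P$ be a fixed region that is convex or solid. If $P$ is a half-integral polytope, then $P$-IA, $P$-IR and $P$-I are solvable in polynomial time. Otherwise all three are NP-complete, even if the colour distribution of $V$ is in the relative interior of $P$.
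\end{thm}

The hypothesis on $P$ cannot simply be dropped. The region $\{e_1,e_2\}$ is neither convex nor solid, and for it $P$-IA is trivial because adding edges never helps.

\section{Voting Rules}\label{sec:vote}

Let there be $q\ge2$ candidates, and let the colours be the possible ballots. Renaming the candidates permutes the ballots. Formally, we are given an action of the symmetric group $S_q$ on $[m]$, and hence on $\R^m$.

\begin{defn}
A \textbf{neutral polyhedral rule} is a family of solid regions $P_1,\dots,P_q$ that cover $\Delta$, have pairwise disjoint relative interiors, and satisfy $\pi P_c=P_{\pi(c)}$ for all $\pi\in S_q$. Candidate $c$ is a winner at the distributions in $P_c$. The rule is \textbf{simple majority} if $q=2$ and there are disjoint sets $A,B$ of ballots with $P_1=\{x\in\Delta:x(A)\ge x(B)\}$ and $P_2=\{x\in\Delta:x(B)\ge x(A)\}$.
\end{defn}

Ballots outside $A\cup B$ are abstentions. The condition on interiors says that ties have measure zero. It excludes rules such as Copeland's, which tie on open sets.

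\begin{thm}\label{thm:may}
Fix a neutral polyhedral rule. If it is simple majority, then $P_1$-IA, $P_1$-IR and $P_1$-I are solvable in polynomial time. Otherwise all three are NP-complete, even if candidate $1$ is the unique winner of the whole network.
\end{thm}
\begin{proof}
At a distribution in the relative interior of $P_1$, candidate $1$ is the unique winner. So, by Theorem~\ref{thm:main}, it suffices to show that $P_1$ is a half-integral polytope exactly for simple majority. For simple majority, every vertex of $P_1$ is a vertex of $\Delta$ or the midpoint of an edge of $\Delta$, as required.

Conversely, suppose $P_1$ is a half-integral polytope. By neutrality, so is each $P_c$. Let $C_c$ be its cone. We first describe these cones by inequalities.

The cone $C_1$ is not the whole orthant, so it has a facet that contains strictly positive points. Each strictly positive boundary point of $C_1$ is a limit of points of other cones, and so belongs to another cone. Hence some intersection $C_1\cap C_c$ with $c\ne1$ has dimension $m-1$. By neutrality, this holds for every pair of candidates.

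Thus $C_c$ and $C_{c'}$ are separated by a unique hyperplane. Let $\nu_{cc'}$ be its unit normal pointing towards $C_c$. Then $\nu_{c'c}=-\nu_{cc'}$ and $\pi\nu_{cc'}=\nu_{\pi(c)\pi(c')}$. A point of the orthant with $\nu_{cc'}\cdot x>0$ for all $c'\ne c$ lies in no other cone, so it lies in $C_c$. Taking closures,
\begin{equation}\label{eq:cells}
C_c=\{x\ge0:\ \nu_{cc'}\cdot x\ge0\ \ \forall c'\ne c\}.
\end{equation}
If $q=2$, apply Observation~\ref{obs:perp} to the span of the facet $C_1\cap\nu_{12}^\perp$. It shows that $\nu_{12}$ is a multiple of a $\{0,\pm1\}$-vector. So the rule is simple majority.

Now suppose $q\ge3$. We derive a contradiction from a three-way tie. The hyperplanes $\nu_{1c}^\perp$, $c\ne1$, are distinct. Indeed, $\nu_{12}=-\nu_{13}$ would leave $C_1$ with no interior, while $\nu_{12}=\nu_{13}$ would give, by neutrality,
\[
\nu_{12}=\nu_{13}=-\nu_{31}=-\nu_{32}=\nu_{23}=\nu_{21}=-\nu_{12}.
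\]
A strictly positive point of the facet $C_1\cap\nu_{1c}^\perp$ lies in a second cone. If it avoids the other hyperplanes $\nu_{1c'}^\perp$, this cone must be $C_c$. Such points are dense in the facet, so the whole facet lies in $C_c$.

The cone $\{x\in\R^m:\nu_{1c}\cdot x\ge0\ \forall c\ne1\}$ has at least two facets, so some two of them meet in dimension $m-2$. By neutrality, we may assume that they belong to candidates $2$ and $3$. The all-ones vector is fixed by $S_q$, so it lies in every $C_c$ and on every separating hyperplane. It is strictly positive, so by~(\ref{eq:cells}) the face
\[
F=C_1\cap\nu_{12}^\perp\cap\nu_{13}^\perp
\]
also has dimension $m-2$. We have shown that $F\subseteq C_2\cap C_3$. Hence the plane $F^\perp$, which is spanned by $\nu_{12}$ and $\nu_{13}$, contains $\nu_{23}$. The $3$-cycle $\pi=(1\,2\,3)$ sends $\nu_{12}$ to $\nu_{23}$ and $\nu_{13}$ to $-\nu_{12}$. So it maps this plane to itself.

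By Observation~\ref{obs:perp}, the plane has a basis $\xi,\xi'$ of $\{0,\pm1\}$-vectors with disjoint supports. Its non-zero vectors of minimal support are the multiples of $\xi$ and of $\xi'$. Since $\pi$ permutes coordinates, it acts on the plane as a signed permutation of $\xi$ and $\xi'$. These signed permutations form a group of order $8$, and $\pi^3$ is the identity. Therefore $\pi$ fixes the plane pointwise. But then $\nu_{13}=\pi\nu_{13}=-\nu_{12}$, a contradiction.
\end{proof}

\section{Conclusion}

We have classified the three illusion elimination problems for every fixed region that is convex or solid. Half-integral polytopes lead to matching problems, and all other such regions lead to NP-complete ones. A half-integral polytope cannot accommodate a symmetric three-way tie between regions with disjoint interiors. For this reason simple majority is the only neutral polyhedral rule on the easy side.

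Three questions remain. First, we have not classified non-convex regions with lower-dimensional pieces, where further easy cases exist. Second, our regions are closed, and it would be interesting to classify the problems in which a local tie counts as an illusion. Third, our hardness results concern exact optimization. How well can the optimal number of edits be approximated under plurality and the other hard rules?

\end{document}
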